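# Testing additivity in nonparametric regression without a design density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests of additivity in heteroscedastic regression when the $d$ covariates have an arbitrary distribution on the unit cube. The error variances are bounded below and the fourth moments above. For additive components of Sobolev smoothness above $1/2$, a difference of two penalized fits yields a test that keeps its asymptotic level under every design. The statistic is asymptotically normal under the hypothesis if an observable design quantity grows fast enough. For fixed alternatives of Hölder smoothness above $d/4$ whose best additive approximation has such components, it is a $\sqrt n$-consistent, asymptotically normal estimate of the squared $L^2$-distance from additivity. Next, for Sobolev balls and squared separations of larger order than $1/n$, we find the detection boundary of each fixed design, up to constant factors in the noise level, the separation and the radius of the null ball. Finally, for covariates spread over a tube of width $\tau$ around the diagonal and integer smoothness above $2+d/2$, we compute the minimax rate. It has two regimes when $n\tau^4\to\infty$, and detection is impossible when $n\tau^4\to0$. The lower bounds are for normal errors.

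AMS Subject Classification: 62G10, 62G08, 62G20
Keywords: additive models, test of additivity, correlated covariates, minimax testing.

## 1 Introduction

Additive models avoid the curse of dimensionality (Stone 1985), but they become delicate when the covariates are strongly dependent (Buja, Hastie and Tibshirani 1989). Such dependence is common in applications. A check of additivity should therefore remain valid when the data leave large parts of their range empty.

Kernel based tests were studied by Gozalo and Linton (2001) and Dette and von Lieres und Wilkau (2001), and tests based on backfitting by Fan and Jiang (2005) and Mammen and Sperlich (2022). Their theory assumes a regular design density. Minimax rates were obtained by Abramovich, De Feis and Sapatinas (2009) in the white noise model, and by Comminges and Dalalyan (2013) for related hypotheses under a uniform design. The recent inference theory of Cho and Liu (2026) for spline ANOVA also assumes independent uniform covariates. Williamson, Gilbert, Simon and Carone (2023) and Hudson (2023) treat general differences of minimal risks, under high-level conditions on preliminary estimators.

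Our starting point is Theorem 1 of Dette, von Lieres und Wilkau and Sperlich (2001), abbreviated DLS. It gives normal limits for four statistics under the hypothesis and under fixed alternatives. It requires a design density bounded away from zero on the cube, and $r>d$ continuous derivatives of both this density and the regression function. The simulations of DLS show that the tests can fail badly for correlated covariates, an effect which that theorem does not describe.

We improve on this result in three respects.

First, we prove the corresponding limit theorem without assuming a density. Under the hypothesis, components of Sobolev smoothness above $1/2$ suffice in every dimension. The level is kept for all designs, and the normal limit holds under an observable condition which the designs of DLS satisfy. Under fixed alternatives the order $r>d$ is reduced to $s>d/4$, provided the best additive approximation has components of smoothness above $1/2$. This proviso follows from the assumptions of DLS.

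Second, for Sobolev balls we characterize the detection boundary of each individual design, up to the constant factors mentioned in the abstract. Known results on ellipsoids (Ermakov 1990, Baraud 2002, Wei and Wainwright 2020, Gutzeit 2019) have a simple null hypothesis, or null and alternative sets with common axes. Dependent covariates lead to two ellipsoids with different axes.

Third, for smooth alternatives and designs concentrated in a tube, we give the minimax rate as a function of the strength of the dependence. To our knowledge none of these three results was available. They concern new statistics. We make no new claim about the four statistics of DLS.

Several tools are borrowed. Comparing two variance estimates goes back to Dette (1999), and tests based on penalized fits were analyzed by Shang and Cheng (2013). Our removal of the diagonal follows Hartley, Rao and Kiefer (1969) and, in the form used here, Chao, Swanson and Woutersen (2023). The variance estimate is related to that of Kline, Saggio and Sølvsten (2020). The leave-one-out argument is in the spirit of Mourtada and Rosasco (2022), and the lower bounds use the mixture method of Ingster and Suslina (2003).

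Section 2 defines the statistic. Section 3 contains the limit theorem and the optimality result, and Section 4 treats strongly correlated covariates. All proofs are in the Appendix, Section 5.

## 2 Penalized Fits and Additive Models

We observe $n$ independent copies of $(X,Y)$, where

$$Y=m(X)+e,\qquad E[e\mid X]=0, \tag{2.1}$$

and $X$ has a law $P$ on $Q=[0,1]^d$, with $d\ge2$ fixed. The deviation from additivity is measured by

$$M^2=\inf_a E\{m(X)-a(X)\}^2, \tag{2.2}$$

the infimum being over all $a(x)=\sum_p a_p(x_p)$ with square integrable components. DLS use the distance to the marginal integration fit. That distance is at least (2.2), and it involves values of $m$ outside the support of $P$ when the support is not a product.

In matrix expressions a function stands for the vector of its values at $X_1,\dots,X_n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $A[y]=y^TAy$. Generic positive constants are denoted by $c$ and $C$.

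### 2.1 Formal Definition

For $t>d'/2$ the kernel

$$K^{t,d'}(x,y)=\sum_{j\in\mathbb Z^{d'}}(1+|j|^2)^{-t}\cos\{\pi j^T(x-y)\}$$

reproduces the Sobolev space of order $t$ on $[0,1]^{d'}$, with an equivalent norm. Fix $u>1/2$ and $t>d/2$, and put

$$K_0(x,y)=\sum_{p=1}^dK^{u,1}(x_p,y_p),\qquad K_1=K^{t,d}.$$

The associated Hilbert spaces $\mathcal H_0,\mathcal H_1$ have norms $\|\cdot\|_0,\|\cdot\|_1$. Thus $\mathcal H_0$ consists of the additive functions with components of smoothness $u$.

For penalties $\lambda_0,\lambda_1>0$ define the $n\times n$ matrices

$$\Gamma_0=\frac{(K_0(X_i,X_j))}{n\lambda_0},\quad \Gamma=\Gamma_0+\frac{(K_1(X_i,X_j))}{n\lambda_1},\quad W=(I+\Gamma_0)^{-1},\quad S=(I+\Gamma)^{-1}.$$

They give the penalized residual sums of squares of the additive and the full model:

$$W[y]=\min_a\{|y-a|^2+n\lambda_0\|a\|_0^2\}, \tag{2.3}$$

$$S[y]=\min_{a,g}\{|y-a-g|^2+n\lambda_0\|a\|_0^2+n\lambda_1\|g\|_1^2\}. \tag{2.4}$$

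In the ordering of symmetric matrices, $0\preceq S\preceq W\preceq I$ and $I-S\preceq\Gamma$. All diagonal entries of $\Gamma$ equal

$$\delta=\frac{K_0(0,0)}{n\lambda_0}+\frac{K_1(0,0)}{n\lambda_1}.$$

Suppose that $\delta\le1/6$. If $0\preceq A\preceq I$ and $A_{ii}\le\delta$ for all $i$, there is a unique diagonal matrix $D$ for which

$$A^\circ=A-SDS$$

has zero diagonal (Lemma 1). For $A=W-S$ we define

$$T_n=\frac1nA^\circ[Y],\qquad k_n=\|A^\circ\|_F^2.$$

With $\hat e=SY$ and $\hat\Delta=A^\circ Y$, the variance of $nT_n$ given the design is estimated by

$$\hat V_n^2=\Big(4\sum_i\hat\Delta_i^2\hat e_i^2-2\sum_{i,j}(A^\circ_{ij})^2\hat e_i^2\hat e_j^2\Big)_+ .$$

### 2.2 On the Role of the Penalties

The statistic $T_n$ is an analogue of $T_{3n}$ in DLS. However, no density is estimated, and no fit is evaluated away from the observations. The penalties bound every leverage by the deterministic number $\delta$, however isolated an observation may be.

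The zero diagonal removes the bias caused by the unknown error variances. Simply deleting the diagonal of $A$ would destroy the property that additive functions are almost annihilated. Subtracting $SDS$ preserves this property, because $S$ has it too.

## 3 Testing Additivity

### 3.1 Theoretical Results

The distribution of $(X,Y)$ may change with $n$, as long as the constants below do not. Write $\lambda_1=h^{2t}$.

*(B1) $\sigma^2(X)=E[e^2\mid X]\ge c$ and $E[e^4\mid X]\le C$.*

*(B2) $m=a^*+\Delta$, where $\|a^*\|_0\le C$, $\sup|\Delta|\le C$, and $E[\Delta(X)a(X)]=0$ for all $a\in\mathcal H_0$.*

*(B3) Either $\Delta=0$, or the Hölder norm of $m$ of some order $s<t$ is at most $C$.*

*(B4) $\lambda_0,h\to0$, $n\lambda_0^{1+1/(2u)}\to\infty$ and $nh^{2t}\to\infty$. The sequence $\nu_n$ satisfies $n\lambda_0=o(\nu_n)$ and, unless $\Delta=0$, also $nh^{2s}=o(\nu_n)$.*

Since $\mathcal H_0$ is dense among the additive functions, (B2) gives $M^2=E\Delta^2(X)$. Under the hypothesis $\Delta=0$ nothing is assumed about $P$. Under alternatives, (B2) is a joint condition on $P$ and $m$. Let $\bar M_n^2=n^{-1}\sum_i\Delta^2(X_i)$, and let $z_{1-\alpha}$ be the standard normal quantile.

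**Theorem 1** *Assume (B1)–(B4).*

(i) *If $\Pr(k_n+nM^2\ge\nu_n^2)\to1$, then*

$$\frac{n(T_n-\bar M_n^2)}{\hat V_n}\xrightarrow{D}N(0,1).$$

(ii) *Without that condition, for $\alpha\in(0,1/2)$ and either sign,*

$$\limsup_n\Pr\big(\pm n(T_n-\bar M_n^2)>z_{1-\alpha}\max\{\hat V_n,\nu_n\}\big)\le\alpha .$$

(iii) *If the distribution of $(X,Y)$ is fixed and (B4) holds with $\nu_n=\sqrt n$, then*

$$\sqrt n(T_n-M^2)\xrightarrow{D}N(0,\mu^2),\qquad \mu^2=4E[\sigma^2(X)\Delta^2(X)]+\operatorname{Var}\Delta^2(X),$$

*and $\hat V_n^2/n+n^{-1}\sum_i\hat\Delta_i^4-T_n^2$ is consistent for $\mu^2$.*

(iv) *For every design, $k_n\le C(h^{-d}+\lambda_0^{-1/(2u)})$. If $P$ dominates a fixed multiple of Lebesgue measure on a fixed subcube and $\lambda_0^{-1/(2u)}=o(h^{-d})$, then $\Pr(k_n\ge ch^{-d})\to1$.*

Under the hypothesis $\bar M_n=0$, so part (ii) gives a test that keeps its asymptotic level uniformly over all designs. Part (i) covers the hypothesis and local and fixed alternatives with one standardization. Part (iii) gives confidence intervals for $M^2>0$, and tests of the precise hypotheses $M^2>\eta$ considered by DLS.

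The conditions (B4) hold for

$$h=n^{-2\gamma/d},\quad\lambda_0=\frac{n^{\gamma-1}}{\log^2n},\quad\nu_n=\frac{n^\gamma}{\log n},\qquad \max\Big\{\frac1{2u+1},\frac d{4s+d}\Big\}<\gamma<\frac d{4t}. \tag{3.1}$$

For any $u>1/2$ and $s>d/4$ this range is nonempty, once $s$ is replaced by $\min\{s,d/2\}$ and $t$ is taken close to $d/2$. Since $\gamma<1/2$, part (iii) applies. For the designs in the second half of (iv), $k_n$ is of order $n^{2\gamma}$, so (i) applies too.

The assumptions of DLS are a special case. For a density $f$ bounded above and below, the additive functions form a closed subspace of $L^2(P)$. The components of the projection $a^*$ satisfy

$$a_p(x_p)=\frac1{f_p(x_p)}\int\Big\{m(x)-\sum_{p'\ne p}a_{p'}(x_{p'})\Big\}f(x)\,dx_{-p},$$

where $f_p$ is the marginal density. If $m$ and $f$ have $r$ continuous derivatives, differentiation under the integral shows the same for $a_p$. This gives (B2) for $u\le r$, and the other assumptions are immediate.

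### 3.2 Optimality for a Given Design

Now let $X_1,\dots,X_n$ be arbitrary fixed points of $Q$. If no two of them share a coordinate, additive functions can interpolate any data. The smoothness of the components must therefore be restricted. For given $L,R>0$ put

$$\mathcal A(L)=\{a:\|a\|_0\le L\},\qquad\mathcal F=\{a+g:\|a\|_0^2/L^2+\|g\|_1^2/R^2\le1\},$$

$$\mathcal F(\lambda,\kappa)=\{m\in\mathcal F:\ n^{-1}|m-a|^2\ge\kappa^2\lambda\ \text{ for all }a\in\mathcal A(\kappa L)\}.$$

Take $\lambda_0=\lambda/L^2$ and $\lambda_1=\lambda/R^2$. The range $\mathcal M$ of $\Gamma$ is invariant under $W$, since it contains the range of $\Gamma_0$. Let $B$ be the inverse of $\Gamma$ on $\mathcal M$. Let $G$ be the positive part of $W-2B$ on $\mathcal M$, extended by zero on $\mathcal M^\perp$. Define

$$k^*(\lambda)=\|G\|_F^2,\qquad A_*=G^{1/2}(I+G^{1/2}\Gamma_0G^{1/2})^{-1}G^{1/2}.$$

The test $\psi_\lambda$ rejects if $A_*^\circ[Y]>2n\lambda$.

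**Theorem 2** *Let $n$, the design and $\lambda>0$ be arbitrary, and let the errors be independent with mean zero.*

(i) *If $\delta\le1/6$ and all error variances are at most $\sigma^2$, then $\psi_\lambda$ is well defined. Its type I error on $\mathcal A(L)$ and its type II error on $\mathcal F(\lambda,7)$ are at most*

$$\epsilon(\lambda)=41\Big\{\frac{\sigma^4k^*(\lambda)}{(n\lambda)^2}+\frac{\sigma^2}{n\lambda}\Big\}.$$

(ii) *If the errors are $N(0,\sigma^2)$ and $k^*(\lambda)>0$, then for any test the type I error at $m=0$ plus the maximal type II error on $\mathcal F(\lambda,1)$ is at least*

$$1-\frac12\Big\{\exp\Big(\frac{2(n\lambda)^2}{\sigma^4k^*(\lambda)}\Big)-1\Big\}^{1/2}.$$

Thus, for $n\lambda\to\infty$, the computable ratio $n\lambda/(\sigma^2\sqrt{k^*(\lambda)})$ governs the problem for every design. If it is large, $\psi_\lambda$ succeeds, even with unknown unequal variances. If it is small, every test fails, even with known normal errors and a simple hypothesis. The two statements differ by the factor 7 in the separation and in the radius of the additive ball. We do not obtain sharp constants.

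## 4 The Case of Strongly Correlated Covariates

We return to random designs. For $0<\tau\le1$, possibly depending on $n$, consider the tube

$$Q_\tau=\{x\in Q:\ \max_{p,p'}|x_p-x_{p'}|\le\tau\}.$$

We assume the following.

*(C1) $X$ has a density between $c$ and $C$ times the uniform density on $Q_\tau$, and $E[e^2\mid X]\le\sigma^2$.*

*(C2) $t$ is an integer, $t>2+d/2$ and $1/2<u\le2$. Moreover $L\ge C_0R$, for a constant $C_0$ depending only on $d,t,u$.*

Put $\tau_n=n^{-2/(4t-2d+3)}$ and

$$\rho_n^2=\begin{cases}n^{-4t/(4t+d)}\,\tau^{(d-1)(2t-d)/(4t+d)},&\tau\ge\tau_n,\\[2pt] \tau^4(n\tau^4)^{-(4t-2d-6)/(4t-2d-5)},&\tau<\tau_n.\end{cases}$$

For $\alpha\in(0,1)$, let $\hat\lambda$ be the smallest $\lambda$ with $\delta\le1/6$ and $\epsilon(\lambda)\le\alpha$. It exists by continuity. It is computed from the design, $L$, $R$ and $\sigma$, without knowledge of $\tau$.

**Theorem 3** *Assume (C1) and (C2). In (ii) and (iii) let the errors be $N(0,\sigma^2)$ and independent of $X$.*

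(i) *The test $\psi_{\hat\lambda}$ has level $\alpha$ on $\mathcal A(L)$. If $n\tau^4\to\infty$, there is a $C_\alpha$ such that its power is at least $1-\alpha-o(1)$, uniformly over $m\in\mathcal F$ with $M\ge C_\alpha\rho_n$.*

(ii) *If $n\tau^4\to\infty$ and $\eta>0$, there is a $c_\eta>0$ such that every test of $m=0$ against $\{m\in\mathcal F:M\ge c_\eta\rho_n\}$ has a sum of maximal errors of at least $1-\eta-o(1)$.*

(iii) *If $n\tau^4\to0$, then uniformly in $m\in\frac12\mathcal F$ the law of the sample is within total variation distance $o(1)$ of its law under a member of $\mathcal A(L)$.*

Here $M$ is the distance (2.2) from all additive functions. For $\tau=1$ we recover the classical rate $n^{-2t/(4t+d)}$. Below $\tau_n$ the hardest interactions vary only along the tube, and they are visible only through their curvature across it.

If $n\tau^4\to\infty$, then $\rho_n=o(\tau^2)$, whereas the interaction $x_1x_2$ has $M$ of order $\tau^2$. Hence $n\tau^4$ marks the boundary of testability. For the uniform law on $Q_\tau$, the pairwise correlation $\varrho$ has $1-\varrho$ of order $\tau^2$, so the boundary lies at $1-\varrho\asymp n^{-1/2}$.

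## 5 Appendix: Proofs

We use the standard fact that the vector of values of $a\in\mathcal H_0$ equals $\Gamma_0^{1/2}x$ with $|x|^2\le n\lambda_0\|a\|_0^2$. Conversely, every vector $\Gamma_0^{1/2}x$ arises from some $a$ with $n\lambda_0\|a\|_0^2\le|x|^2$. We begin with four lemmas.

**Lemma 1** *Let $\delta\le1/6$, $0\preceq A\preceq I$ and $A_{ii}\le\delta$. Then $D$ exists and is unique, $\|D\|\le2\delta$, $\|A^\circ\|\le2$ and $\|A^\circ\|_F\le3\|A\|_F$.*

*Proof.* The diagonal $x$ of $D$ must solve $(S_{ij}^2)x=(A_{ii})$. Put $H=I-S$, so that $H^2\preceq H\preceq\Gamma$. The $i$th absolute row sum of $I-(S_{ij}^2)$ is

$$1-(1-H_{ii})^2+\sum_{j\neq i}H_{ij}^2\le3H_{ii}\le1/2 .$$

By symmetry and the Neumann series, $(S_{ij}^2)$ has an inverse of norm at most 2 on both $\ell^\infty$ and $\ell^2$. Hence $\|D\|\le2\delta$ and $\|D\|_F\le2\|A\|_F$. The rest follows from $\|S\|\le1$. □

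**Lemma 2** *For $\lambda_0,h\le1$ and every design, $\operatorname{tr}(I-W)\le C\lambda_0^{-1/(2u)}$ and $\operatorname{tr}(I-S)\le C(\lambda_0^{-1/(2u)}+h^{-d})$.*

*Proof.* Let $\Gamma=\Gamma'+\Gamma''$ with both parts nonnegative definite. Compute the trace separately on the range of $\Gamma'$ and on its complement. This gives $\operatorname{tr}\Gamma(I+\Gamma)^{-1}\le\operatorname{rank}\Gamma'+\operatorname{tr}\Gamma''$.

Now split the series for $K^{t,d'}/(n\lambda)$ at $|j|=J=\lambda^{-1/(2t)}$. The first part has rank at most $CJ^{d'}$. The second has trace at most $CJ^{d'-2t}/\lambda=CJ^{d'}$. Apply this to each kernel in $\Gamma_0$ and $\Gamma$. □

**Lemma 3** *Let the design be i.i.d., $\delta\le1/6$, $\sup|f|\le C$ and $H=I-W$.*

(a) *If $E[f(X)a(X)]=0$ for all $a\in\mathcal H_0$, then $E\,H[f]\le2E\sum_iH_{ii}f_i^2$.*

(b) *Let $M_f$ be the distance (2.2) for $f$. If $\delta\to0$ and $nM_f^2\to\infty$, then $\Pr(W[f]\ge nM_f^2/2)\to1$.*

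*Proof.* Delete observation $i$ in (2.3) with $y=f$, keeping the factor $n\lambda_0$. Let $Z_i$ be the resulting minimum, and let $\hat f_i$ be the value of the minimizer at $X_i$. This minimizer lies in $\mathcal H_0$ and is independent of $X_i$. With $Z=W[f]$, block inversion of $I+\Gamma_0$ gives

$$(Wf)_i=W_{ii}(f_i-\hat f_i),\qquad Z-Z_i=(Wf)_i^2/W_{ii}. \tag{A.1}$$

(a) By (A.1),

$$H[f]=\sum_if_i\hat f_i+\sum_i\frac{H_{ii}}{W_{ii}}f_i\{f_i-(Hf)_i\}.$$

The first sum has mean zero. We have $W_{ii}\ge5/6$ and $|Hf|^2\le H[f]$. Therefore

$$E\,H[f]\le\frac65E\Big\{\frac32\sum_iH_{ii}f_i^2+\frac1{12}H[f]\Big\},$$

which proves (a).

(b) From $Z\ge|Wf|^2$ and (A.1) we get $EZ\ge(1-\delta)^2nM_f^2$. Also $(Hf)_i^2=(\Gamma_0Wf)_i^2\le\delta\,\Gamma_0[Wf]\le\delta Z$, so $(Wf)_i^2\le C(1+\delta Z)$. The Efron–Stein inequality (Boucheron, Lugosi and Massart 2013, Theorem 3.1) yields

$$\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2\le C(EZ+\delta EZ^2).$$

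Hence $\operatorname{Var}Z=o((EZ)^2)$. □

**Lemma 4** *Let $A$ be a fixed symmetric matrix with zero diagonal and $\|A\|\le2$, and let $|\Delta_i|\le C$. Let the $e_i$ be independent and centered, with variances $\sigma_i^2\ge c$ and $Ee_i^4\le C$. Then $F=A[e]+2\Delta^Te$ has variance*

$$V^2=2\sum_{i,j}A_{ij}^2\sigma_i^2\sigma_j^2+4\sum_i\Delta_i^2\sigma_i^2,$$

*and $F/V\xrightarrow{D}N(0,1)$ along every sequence with $V\to\infty$.*

*Proof.* The variance formula follows from the zero diagonal. Put $\omega_i=\sum_jA_{ij}^2\le4$. Replace the $e_i$ one at a time by normal variables with the same variance. At each step $F$ is affine in $e_i$. Its slope is independent of $e_i$ and has third absolute moment at most $C(\Delta_i^2+\omega_i)^{3/2}$. By Taylor's formula, $E\exp(\mathrm ixF/V)$ changes in total by at most

$$C|x|^3V^{-3}\sum_i(\Delta_i^2+\omega_i)^{3/2}\le C|x|^3/V.$$

For normal errors, diagonalization gives $F=\sum_j\{\mu_j(N_j^2-1)+b_jN_j\}$. Here the $N_j$ are independent standard normal, $|\mu_j|\le C$, and $V^2=\sum_j(2\mu_j^2+b_j^2)$. With $y=x/V$, the log characteristic function of $F/V$ at $x$ is

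$$\sum_j\Big\{-\mathrm iy\mu_j-\tfrac12\log(1-2\mathrm iy\mu_j)-\frac{y^2b_j^2}{2(1-2\mathrm iy\mu_j)}\Big\}=-\frac{x^2}2+O(|x|^3/V).\qquad\square$$

**Proof of Theorem 1 (i) and (ii):**

By (B4), $\delta\to0$ and $\nu_n\to\infty$. Put

$$r_n^2=k_n+nM^2+\nu_n^2,\qquad q=(I-W)[\Delta],\qquad b=S[m],\qquad\beta=q+b+n\lambda_0 .$$

Let $F$, $V$ and $\omega_i$ be as in Lemma 4 for the matrix $A^\circ$, conditionally on the design. Then $V^2\asymp k_n+|\Delta|^2$. Since $\operatorname{Var}|\Delta|^2\le CnM^2$, we have $|\Delta|^2=nM^2+O_P(r_n)$. Thus $\max\{V,\nu_n\}\asymp r_n$ with probability tending to one.

*Step 1: $\beta=o_P(r_n)$.* Lemmas 2 and 3(a) give

$$Eq\le C\min\{M^2/\lambda_0,\ \lambda_0^{-1/(2u)}\}\le C\sqrt nM\,(n\lambda_0^{1+1/(2u)})^{-1/2},$$

so $q=o_P(r_n)$. If $\Delta=0$, then (2.4) gives $b\le Cn\lambda_0$.

Otherwise extend $m$ to a function of period 2 with comparable Hölder norm. Its dyadic Fourier blocks at frequency $2^j$ have supremum norm at most $C2^{-js}$ (Triebel 1983). Summing the blocks with $2^j\le1/h$ gives a function $g$ with $\sup|m-g|\le Ch^s$ and $\|g\|_1\le Ch^{s-t}$. By (2.4), $b\le Cnh^{2s}$. In both cases (B4) proves the claim.

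*Step 2: expansion.* We have $W[a^*]\le Cn\lambda_0$. Writing $a^*=\Gamma_0^{1/2}x$ and using $W\Gamma_0W\preceq I-W$, we get $|\Delta^TWa^*|\le C(qn\lambda_0)^{1/2}$. Now

$$A^\circ[m]=|\Delta|^2-q+2\Delta^TWa^*+W[a^*]-b-D[Sm],$$

$$w:=A^\circ m-\Delta=-(I-W)\Delta+Wa^*-Sm-SDSm.$$

Since $|Sm|^2\le b$, it follows that $\big|A^\circ[m]-|\Delta|^2\big|\le C\beta$ and $|w|^2\le C\beta$. The conditional variance of $w^Te$ is at most $C\beta$. Therefore

$$n(T_n-\bar M_n^2)=F+o_P(r_n). \tag{A.2}$$

*Step 3: the variance estimate.* In this step expectations are conditional on the design. Put $\zeta=A^\circ e$ and $\theta_i=(Sm)_i^2+\delta$. Then $\hat\Delta=\Delta+\zeta+w$ and $\hat e-e=Sm-(I-S)e$. The rows of $I-S$ have squared norm at most $\delta$, and $E(x^Te)^4\le C|x|^4$ for fixed $x$. Hence

$$E(\hat e_i-e_i)^4\le C\theta_i^2,\qquad E\hat e_i^4\le C(1+\theta_i)^2,\qquad E(\Delta_i+\zeta_i)^4\le C(\Delta_i^2+\omega_i)^2 .$$

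The Cauchy–Schwarz inequality gives

$$E\sum_i\{\hat\Delta_i\hat e_i-(\Delta_i+\zeta_i)e_i\}^2\le C\sum_i\{(\Delta_i^2+\omega_i)\theta_i+w_i^2(1+\theta_i)\},$$

$$E\sum_{i,j}(A^\circ_{ij})^2(\hat e_i\hat e_j-e_ie_j)^2\le C\sum_{i,j}(A^\circ_{ij})^2\theta_i(1+\theta_j).$$

Both right hand sides are at most $C\{\beta+\beta^2+\delta(|\Delta|^2+k_n)\}=o_P(r_n^2)$.

It remains to study

$$U_1=\sum_i(\Delta_i+\zeta_i)^2e_i^2,\qquad U_2=\sum_{i,j}(A^\circ_{ij})^2e_i^2e_j^2 .$$

Their means satisfy $4EU_1-2EU_2=V^2$. Put $\chi_i=e_i^2-\sigma_i^2$ and expand

$$(\Delta_i+\zeta_i)^2-E(\Delta_i+\zeta_i)^2=2\Delta_i\sum_jA^\circ_{ij}e_j+\sum_j(A^\circ_{ij})^2\chi_j+\sum_{j\ne l}A^\circ_{ij}A^\circ_{il}e_je_l .$$

Inserting $e_i^2=\sigma_i^2+\chi_i$, we see that $U_1-EU_1$ and $U_2-EU_2$ are sums of finitely many multilinear forms of degree at most three in the $e$'s and $\chi$'s, with distinct indices. Terms with different index sets are uncorrelated. The variance of each form is therefore at most $C$ times the sum of its squared coefficients.

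With $\Sigma=\operatorname{diag}(\sigma_i^2)$, each of these sums is bounded by a multiple of

$$|A^\circ\Sigma\Delta|^2+\|A^\circ\Sigma A^\circ\|_F^2+\sum_i(\Delta_i^2+\omega_i)^2\le C(|\Delta|^2+k_n).$$

So $U_l-EU_l=O_P(r_n)$ and $U_l=O_P(r_n^2)$ for $l=1,2$. Combining this with the two replacement bounds, by the triangle inequality in $\ell^2$, yields

$$\hat V_n^2=V^2+o_P(r_n^2). \tag{A.3}$$

*Step 4: conclusion.* Under the condition of (i), $V\asymp r_n$ with probability tending to one. Lemma 4, applied conditionally, together with (A.2) and (A.3) proves (i).

For (ii), the same two relations give

$$\frac{n(T_n-\bar M_n^2)}{\max\{\hat V_n,\nu_n\}}=\frac F{\max\{V,\nu_n\}}+o_P(1).$$

Let $x>0$. If $V\ge\sqrt{\nu_n}$, Lemma 4 bounds the conditional probability that $\pm F/\max\{V,\nu_n\}>x$ by $1-\Phi(x)+o(1)$, uniformly. Otherwise Chebyshev's inequality bounds it by $1/(\nu_nx^2)$. Let $x\uparrow z_{1-\alpha}$. □

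**Proof of Theorem 1 (iv):**

By Lemma 1, $k_n\le9\operatorname{tr}A\le9\operatorname{tr}(I-S)$. Lemma 2 then gives the upper bound.

For the lower bound, divide the subcube into $N\asymp h^{-d}$ equal cubes. On each of them place a rescaled copy $\varphi_j$ of a fixed smooth bump, equal to one on the concentric cube of half the side. For $g=\sum_jx_j\varphi_j$ we have $\|g\|_1^2\le Ch^{d-2t}|x|^2$. This follows by scaling for integer orders, and by interpolation in general.

Eventually $nh^d\ge n^{1-d/(2t)}$. By the Chernoff bound, with probability tending to one every inner cube contains at least $cnh^d$ observations. On this event the vectors $g$ form an $N$-dimensional space on which $n\lambda_1\|g\|_1^2\le C|g|^2$. Inserting a suitable multiple of $g$ in (2.4) gives $S[g]\le(1-c_1)|g|^2$ on this space, for some $c_1>0$.

By Lemma 2, only $o(N)$ eigenvalues of $I-W$ exceed $c_1/2$. Hence $A^\circ[g]\ge(c_1/2-2\delta)|g|^2$ on a subspace of dimension $N-o(N)$. It follows that $k_n\ge cN$. □

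**Proof of Theorem 1 (iii):**

By (iv) and (B4), $k_n=o(n)$. Thus $r_n=O(\sqrt n)$ and $A^\circ[e]=o_P(\sqrt n)$. Equation (A.2) becomes

$$\sqrt n(T_n-M^2)=\frac1{\sqrt n}\sum_i(\Delta_i^2-M^2+2\Delta_ie_i)+o_P(1),$$

and the central limit theorem applies.

By (A.3), $\hat V_n^2/n\to4E[\sigma^2\Delta^2]$ in probability. Finally $\sum_i\zeta_i^4=O_P(k_n)$ and $\sum_iw_i^4\le C\beta^2=o_P(n)$, so $n^{-1}\sum_i\hat\Delta_i^4\to E\Delta^4$ in probability. □

**Proof of Theorem 2 (i) [the upper bound]:**

For $y\in\mathcal M$ we have

$$B[y]=n\lambda\min\{\|a\|_0^2/L^2+\|g\|_1^2/R^2:\ a+g=y\text{ at the design}\}, \tag{A.4}$$

and the minimizer is linear in $y$. In particular, $B[m]\le n\lambda$ for $m\in\mathcal F$. By (2.4), also $S[m]\le n\lambda$.

If $v$ lies in the range of $G$, then $2B[v]\le W[v]\le|v|^2$. Hence $v_i^2\le\Gamma_{ii}B[v]\le\delta|v|^2$. The projection $\Pi$ onto this range therefore has diagonal entries at most $\delta$. Since $0\preceq A_*\preceq G\preceq\Pi$, Lemma 1 applies and gives $\|A_*^\circ\|_F^2\le9k^*$.

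As in (2.3),

$$A_*[y]=\min_a\{G[y-a]+x_a\},\qquad x_a=n\lambda\|a\|_0^2/L^2 .$$

Thus $A_*[m]\le n\lambda$ for $m\in\mathcal A(L)$.

Next let $m\in\mathcal F$ and $a\in\mathcal H_0$. We have $W\preceq G+2B$ on $\mathcal M$, and both $W[a]$ and $B[a]$ are at most $x_a$. The triangle inequality gives

$$\sqrt{W[m]}\le\sqrt{G[m-a]}+\sqrt{2B[m-a]}+\sqrt{x_a}\le\sqrt{G[m-a]}+(1+\sqrt2)\sqrt{x_a}+\sqrt{2n\lambda}.$$

Apply the Cauchy–Schwarz inequality to the first two terms and minimize over $a$. This yields

$$\sqrt{W[m]}\le\sqrt{7A_*[m]}+\sqrt{2n\lambda}.$$

Consequently

$$m\in\mathcal F,\quad W[m]\ge49n\lambda\quad\Longrightarrow\quad A_*[m]\ge4n\lambda. \tag{A.5}$$

Every $m\in\mathcal F(\lambda,7)$ satisfies the premise. Indeed, for each $a$ one of the two terms in (2.3) is at least $49n\lambda$.

For $m\in\mathcal F$, the mean of $A_*^\circ[Y]$ differs from $A_*[m]$ by $|D[Sm]|\le n\lambda/3$. Its variance is at most

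$$2\sigma^4\|A_*^\circ\|_F^2+4\sigma^2|A_*^\circ m|^2\le18\sigma^4k^*+8\sigma^2(A_*[m]+n\lambda/9).$$

Under the hypothesis, the mean is at least $2n\lambda/3$ below the threshold. Under (A.5), it is at least $5A_*[m]/12$ above it. In both cases Chebyshev's inequality gives the bound $\epsilon(\lambda)$. □

**Proof of Theorem 2 (ii) [the lower bound]:**

Let $\mu_j>0$ and $v_j$ be the positive eigenvalues of $G$ and corresponding orthonormal eigenvectors. For independent random signs $\xi_j$ put

$$y_\xi=\theta\sum_j\xi_j\sqrt{\mu_j}\,v_j,\qquad\theta^2=2n\lambda/k^* .$$

Then $(W-2B)[y_\xi]=2n\lambda$ for every $\xi$. Let $m_\xi=s_\xi y_\xi$, where $s_\xi^2=\min\{1,n\lambda/B[y_\xi]\}$.

In either case of the minimum, $B[m_\xi]\le n\lambda$ and $W[m_\xi]\ge2n\lambda$. By (A.4), $m_\xi$ is the vector of a function in $\mathcal F$. By (2.3), $|m_\xi-a|^2\ge n\lambda$ for all $a\in\mathcal A(L)$. So this function belongs to $\mathcal F(\lambda,1)$.

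Let $\Lambda$ be the likelihood ratio of the mixture over $\xi$ with respect to $m=0$, and let $\xi'$ be an independent copy of $\xi$. Since $m_{-\xi}=-m_\xi$ and $s_\xi\le1$,

$$E_0\Lambda^2=E\cosh\frac{m_\xi^Tm_{\xi'}}{\sigma^2}\le E\cosh\frac{y_\xi^Ty_{\xi'}}{\sigma^2}=\prod_j\cosh\frac{\theta^2\mu_j}{\sigma^2}\le\exp\frac{2(n\lambda)^2}{\sigma^4k^*}.$$

The sum of the two errors of any test is at least $1-\frac12(E_0\Lambda^2-1)^{1/2}$. □

**Proof of Theorem 3:**

Put $v=\tau^{d-1}$ and $\mathbf 1=(1,\dots,1)^T$. The volume of $Q_\tau$ is $d\tau^{d-1}-(d-1)\tau^d\in[v,dv]$. For (i) and (ii) we define a scale $h$ and a number $N$ in two cases.

- Case I, $\tau\ge\tau_n$. Let $h^{2t+d/2}=v^{3/2}/n$ and $N=v/h^d$. Then $h\le\tau$ and $\rho_n^2=h^{2t}/v$.
- Case II, $\tau<\tau_n$. Let $h^{2t-d-5/2}=1/(n\tau^4)$ and $N=1/h$. Then $h>\tau$ and $\rho_n^2=\tau^4h^{2t-d-3}$.

In both cases $n\rho_n^2=\sqrt N$. If $n\tau^4\to\infty$, then $h\to0$, $N\to\infty$, and eventually $N\le n^{2/3}$.

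Below we use families of $O(N)$ cubes, each of probability at most $C/N$. By the Chernoff bound, with probability tending to one each cube contains at most $Cn/N$ observations. We work on this event.

*Proof of (i).* The level follows from Theorem 2(i), conditionally on the design. For the power we first show that $k^*(\lambda)\le CN$ whenever $\lambda\ge C_2\rho_n^2$, for a suitable $C_2$.

Suppose that $g\in\mathcal H_1$ is orthogonal to all polynomials of degree less than $t$ on a cube $\mathcal C$ of side of order $h$. The Bramble–Hilbert lemma and Sobolev's inequality (Brenner and Scott 2008, Section 4.3) give

$$\sup_{\mathcal C}|\partial^lg|\le Ch^{t-|l|-d/2}|g|_{t,\mathcal C},\qquad|l|\le2, \tag{A.6}$$

where $|g|_{t,\mathcal C}$ is the Sobolev seminorm on $\mathcal C$.

In Case I, use the cubes of the grid of side $1/\lceil1/h\rceil$ that meet $Q_\tau$, and put $a_g=0$. These cubes lie in $Q_{3\tau}$, so their number is $O(N)$.

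In Case II, let $\ell=1/\lfloor1/h\rfloor\ge\tau$. Use the cubes $[j\ell,(j+2)\ell]^d\subset Q$, which cover $Q_\tau$ with bounded overlap. Put

$$a_g(x)=g(0)+\sum_p\int_0^{x_p}\partial_pg(y\mathbf 1)\,dy .$$

Since $g$ is twice continuously differentiable and $u\le2$, we have $\|a_g\|_0\le C\|g\|_1$. The function $g-a_g$ and its gradient vanish on the diagonal. On a cube $\mathcal C=[y,y']^d$, its second derivatives are bounded by a multiple of the supremum of those of $g$ on $\mathcal C$. Taylor's formula at $x_1\mathbf 1$ gives

$$|g(x)-a_g(x)|\le C\tau^2\max_{|l|=2}\sup_{\mathcal C}|\partial^lg|,\qquad x\in\mathcal C\cap Q_\tau. \tag{A.7}$$

In both cases, impose the $O(N)$ orthogonality conditions on all the cubes. Summing the squares of (A.6), combined with (A.7) in Case II, we obtain

$$|g-a_g|^2\le Cn\rho_n^2\|g\|_1^2 .$$

Choose $C_0$ so that $\|a_g\|_0/L\le\|g\|_1/(\sqrt2R)$. Let $y\in\mathcal M$ have the minimizer $(a,g)$ in (A.4), with $g$ satisfying the orthogonality conditions. Using $a+a_g$ in (2.3) gives

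$$W[y]\le Cn\rho_n^2\|g\|_1^2+\tfrac32B[y]\le2B[y]$$

for $\lambda\ge C_2\rho_n^2$. These $y$ form a subspace of codimension $O(N)$ in $\mathcal M$. Thus $G$ has rank $O(N)$, and $G\preceq I$ gives $k^*(\lambda)\le CN$.

Now take $\lambda=C_1\rho_n^2$ with $C_1$ large. Then $\delta\to0$ and $\epsilon(\lambda)\le C/C_1^2+o(1)\le\alpha$, so $\hat\lambda\le\lambda$. Let $m\in\mathcal F$ satisfy $M^2\ge98\lambda$. The class $\mathcal F$ is uniformly bounded. By Lemma 3(b), $W[m]\ge49n\lambda$ with probability tending to one, uniformly in such $m$.

By (2.3), $W[m]/\lambda$ is nonincreasing in $\lambda$. Hence the premise of (A.5) also holds at $\hat\lambda$. The proof of Theorem 2(i) then bounds the conditional type II error by $\alpha$.

*Proof of (ii).* We construct $O(N)$ smooth functions $g_j$ supported in disjoint cubes of probability at most $C/N$. For all signs $\xi_j$, they will satisfy

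$$\Big\|\sum_j\xi_jg_j\Big\|_1\le C,\qquad\sup_{Q_\tau}g_j^2\le C\rho_n^2,\qquad M^2_{\sum_j\xi_jg_j}\ge c\rho_n^2. \tag{A.8}$$

Suppose first that $h\le8\tau$. Then $\rho_n^2\asymp h^{2t}/v$ and $N\asymp v/h^d$ in either case. Take the grid of side $\ell=1/\lceil4/\min\{h,\tau\}\rceil$. Its cubes that meet $Q_{\tau/2}$ lie in $Q_\tau$, and their number is of order $N$. On the cube with lower corner $x^{(j)}$ put

$$g_j(x)=\ell^tv^{-1/2}\prod_p\varphi\{(x_p-x^{(j)}_p)/\ell\}.$$

Here $\varphi\ne0$ is smooth, has compact support in $(0,1)$ and has integral zero. The first two bounds in (A.8) follow by scaling. Each $g_j$ is orthogonal to all additive functions under Lebesgue measure. So the squared distance from additivity is at least $cv^{-1}\sum_j\int g_j^2\ge c\rho_n^2$.

Suppose next that $h>8\tau$, and let $\ell=1/\lceil1/h\rceil\ge4\tau$. On $[j\ell,(j+1)\ell]^d$ put

$$g_j(x)=\ell^{t-(d-1)/2}\phi(x/\ell-j\mathbf 1),\qquad\phi(y)=(y_1-y_2)^2\phi_0(y),$$

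where $\phi_0$ is smooth, has compact support in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. Again the first two bounds follow by scaling.

The regions where $\phi_0=1$ contain at least $1/(4\tau)$ disjoint cubes of side $\tau$ centered on the diagonal, and these lie in $Q_\tau$. On each of them $\sum_j\xi_jg_j=\pm b_0(x_1-x_2)^2$, with $b_0^2=\ell^{2t-d-3}$. Its squared Lebesgue distance from the additive functions on that cube is $b_0^2\tau^{d+4}/36$. Summing over the cubes and multiplying by the lower bound $c/v$ for the density gives the third bound in (A.8).

For small $\theta>0$, all functions $\theta\sum_j\xi_jg_j$ lie in $\mathcal F$ and have $M\ge c\theta\rho_n$. Moreover $|g_j|^2\le Cn\rho_n^2/N$. Given the design, the likelihood ratio of their uniform mixture satisfies

$$E_0\Lambda^2=\prod_j\cosh(\theta^2|g_j|^2/\sigma^2)\le\exp(C\theta^4n^2\rho_n^4/N)=\exp(C\theta^4).$$

Taking $\theta$ small proves (ii).

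*Proof of (iii).* Write $m=(a+g)/2$ with $\|a\|_0^2/L^2+\|g\|_1^2/R^2\le1$, and define $a_g$ as in Case II. By the choice of $C_0$, the function $(a+a_g)/2$ lies in $\mathcal A(L)$. By (A.7) with $\mathcal C=Q$, it differs from $m$ by at most $C\tau^2$ on $Q_\tau$. The Kullback–Leibler divergence between the two laws of the sample is at most $Cn\tau^4\to0$, and Pinsker's inequality completes the proof. □
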